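# A Sharp Threshold on Map Corrections for Guaranteed Performance SLAM on Expanding Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guaranteed performance Simultaneous Localization and Mapping (SLAM) is studied with bounded noise and a limited field of view. A vehicle surveys $n$ labeled features, shell by shell, in dimension $d=2$ or $3$. The features form an unknown bi-Lipschitz image of a grid, and the noise is at most $\epsilon\le(\log n)^{-5}$. The error of every recorded view has to stay in a funnel at every step, while at most $b$ existing feature estimates may change per step. The narrowest feasible funnel is shown to have a sharp threshold at $b=n^{1/(d+1)}$. For $b=n^{1/(d+1)+\eta}$ with $\eta\ge0$, its width has order $\epsilon\log(2+\min\{1/\eta,\log n\})$. For every fixed smaller exponent, its order lies between $\epsilon\log n/\log\log n$ and $\epsilon\log n$. For every fixed $\eta>0$, a nonlinear observer attains width $O(\epsilon)$ with $O(n^{1/(d+1)+\eta})$ arithmetic operations per step. In contrast, any fixed estimator that is differentiable in the data, including batch least squares, loses at least a factor of order $\log n$ in the small-noise limit.

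## I. Introduction

A vehicle that navigates with its own map needs an error bound that holds everywhere in that map and at all times. Hashim [1] pursued this goal by combining prescribed performance functions [2] with geometric observers on the Lie group $\mathbb{SLAM}_n(3)$ [3], [4]. His observer confines the error of each feature to a funnel chosen by the user. Its analysis assumes noise-free measurements, and all $n$ features are measured and corrected at every instant. In a large environment the measurements are noisy and few features are visible. This raises two questions: how narrow can the funnel then be, and how much of the map has to be corrected at each step?

Several lines of work come close to these questions. Recent geometric observers provide convergence results for inertial and visual sensing [5], [6]. Set-membership SLAM computes sets that contain the true map under bounded noise [7], [8]. Constant-time and incremental methods limit the part of the map that is updated [9]–[12]. Error scaling laws are known for linear estimation with random noise [13] and for batch localization with bounded noise [14]. None of these works determines the worst-case accuracy that a given number of corrections per step can maintain.

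This work answers both questions for an expanding survey, such as a sweep that grows a square outward from one corner. The features are labeled, they form a bi-Lipschitz image of a grid, and the noise bound satisfies $\epsilon\le(\log n)^{-5}$. The attitude is unknown. For fixed $0<\eta\le 1/4$ and large $n$, the results are as follows.

| Corrections per step | Order of the narrowest funnel |
|---|---|
| from $0$ to $n^{1/(d+1)-\eta}$ | between $\eta\epsilon\log n/\log\log n$ and $\epsilon\log n$ |
| $n^{1/(d+1)}$ | $\epsilon\log\log n$ |
| $n^{1/(d+1)+\eta}$ | $\epsilon\log(1/\eta)$ |

Thus the threshold is $n^{1/3}$ in the plane and $n^{1/4}$ in space. An observer that corrects only the visible features, or a window of fixed size, cannot keep a funnel independent of the map size, whatever its memory and computing power. Just above the threshold such a funnel can be kept with sublinear work per step. In the small-noise limit, this improves on the worst case of full least squares by an unbounded factor.

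Several ideas are borrowed. The passage from local to global errors is due to John [15], and it is used through the rigidity estimate of [16], [17]. The observer combines hierarchical submaps [18] with averaging over random hierarchies, as in metric embedding [19], [20]. The lower bound adapts the argument of hiding and revealing errors from gradient clock synchronization [21], [22], which also produces $\log/\log\log$. Here the errors are tracked along the whole frontier with Riesz products [23] and compared with the distance that $b$ corrections can move a consistent map. The bound for differentiable estimators is a quantitative relative of the linear obstruction in [24] and of projection constants on graphs [25].

Section II collects the notation, and Section III formulates the problem. Section IV presents the observer. Section V proves the lower bounds, and Section VI concludes. The Appendix treats the computation.

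## II. Preliminaries and Math Notation

Let $d\in\{2,3\}$. The Euclidean norm is $\|x\|$, the maximum norm is $|x|$, and the coordinate vectors are $\mathbf e_m$. Forward differences are $\partial_mf(i)=f(i+\mathbf e_m)-f(i)$. A *motion* $G\in\mathbb{SE}(d)$ acts by $Gq=R_Gq+P_G$ with $R_G\in\mathbb{SO}(d)$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on the constant $K$ of Assumption 1, and $n$ is sufficiently large.

Define $\Lambda_\rho=\{0,\dots,\rho\}^d$. A *box* $Q$ is a product of integer intervals, and $\ell(Q)$ is its longest side. It is *regular* if its sides are positive and their ratios are at most $40$. A *mesh of spacing* $h$ cuts each side into integer intervals with lengths in $[h/2,h]$. Its nodes $c$ carry the multilinear hat functions $\phi_c$, which are nonnegative, sum to one, and are $O(1/h)$-Lipschitz. Two nodes of a common mesh cell are *neighbors*.

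The geometric rigidity estimate [16], in the $L^4$ form of [17], states that for every Lipschitz map $g$ from the unit ball to $\mathbb R^d$ there is $R\in\mathbb{SO}(d)$ with
$$\|\nabla g-R\|_{L^4}\lesssim\|\operatorname{dist}(\nabla g,\mathbb{SO}(d))\|_{L^4}.$$
By Morrey's inequality and scaling, on a ball of radius $r$ there is a motion $G$ with
$$\sup\|g-G\|\lesssim r\,\|\operatorname{dist}(\nabla g,\mathbb{SO}(d))\|_{L^\infty}.\tag{1}$$

Averages of nearby rotations are rotations up to second order. Indeed, if $\Omega$ is a random skew-symmetric matrix with $\|\Omega\|\le\vartheta\le1$, then
$$\mathbb E[R\exp\Omega]=R\exp(\mathbb E\,\Omega)+O(\vartheta^2).\tag{2}$$

## III. Problem Formulation

Consider $n=(D+1)^d$ fixed features $p_i\in\mathbb R^d$ with labels $i\in\Lambda_D$.

**Assumption 1.** For a known $K\ge3$ and an unknown $\Psi:[0,D]^d\to\mathbb R^d$, one has $p_i=\Psi(i)$ and
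$$K^{-1}\|x-x'\|\le\|\Psi(x)-\Psi(x')\|\le K\|x-x'\|.$$
Every unit cell $i+\{0,1\}^d$ has three features that span a triangle of area at least $1/K$.

At each step the vehicle has an unknown pose $T_w\in\mathbb{SE}(d)$ and measures the features of one *view* $V_w=w+\{0,1,2\}^d$:
$$y_{w,i}=T_w^{-1}p_i+n_{w,i},\qquad\|n_{w,i}\|\le\epsilon,\qquad i\in V_w.\tag{3}$$
The labels are known. Integrated velocity measurements give the relative pose of consecutive steps, with rotation and translation errors at most $\epsilon$. The noise is otherwise arbitrary.

**Assumption 2.** Each $w\in\Lambda_{D-2}$ is visited once, in a fixed order along which $|w|$ is nondecreasing and consecutive $w,w'$ satisfy $|w-w'|=1$. The bound $\epsilon$ is known, and $0<\epsilon\le(\log n)^{-5}$.

*Shell* $\rho$ consists of the $N_\rho\asymp\rho^{d-1}$ steps with $|w|+2=\rho$. When it ends, all views in $\Lambda_\rho$ have been recorded.

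An observer is a causal deterministic rule that outputs, after each step, an estimate $\hat p_i$ of every feature seen so far. As in [1], define the error function
$$e_{w,i}=\hat p_i-\hat T_wy_{w,i}.\tag{4}$$

The observer has **width** $\xi$ if, for all admissible environments, poses and noise, and after every step, every recorded view has a pose estimate $\hat T_w\in\mathbb{SE}(d)$ with $\|e_{w,i}\|\le\xi$ for all $i\in V_w$. Up to a constant factor in $\xi$, such a pose is found by the registration in Lemma 1.

The observer has **budget** $b$ if at most $b$ existing feature estimates change in any step. Let $\xi^*(n,b)$ be the infimum of the widths attainable with budget $b$.

**Remark 1.** The funnel has to cover all recorded views. A bound on the current view alone would be met by overwriting the visible features with their measurements, which tears the rest of the map. An observer of width $\xi$ obeys every performance function $(\xi^0-\xi^\infty)e^{-\alpha t}+\xi^\infty$ with $\xi^0\ge\xi^\infty>\xi$.

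**Remark 2.** The budget concerns the explicit coordinates $\hat p_i$ that form the state in [1]. Memory and computation are unrestricted in the lower bounds. These are bounds on corrections, and they do not bound the running time of implicit map representations.

## IV. Nonlinear Observer Design with Guaranteed Performance

### A. Guaranteed Performance

This subsection relates the width to the true error. A map $f$ has *distortion* at most $\delta$ on a view $V$ if some motion $G$, called a *local motion*, satisfies $\|f(i)-Gp_i\|\le\delta$ on $V$. Distortion on a box with sides at least $2$ means distortion on all its views. By (3), width and distortion differ by at most $\epsilon$.

**Lemma 1 (registration).** Let $Q$ be regular and $\ell=\ell(Q)$.

1. If two motions differ by at most $\gamma$ at the features of $Q$, then their rotations differ by $O(\gamma/\ell)$. The motions differ by $O(\gamma)$ at all points within $O(\ell)$ of these features.
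2. Suppose that $\|f-Gp\|\le\gamma$ and $\|f'-G'p\|\le\gamma$ on $Q$, with $\gamma/\ell$ sufficiently small. Then $O(1)$ operations on $f,f'$ yield a motion $M$ such that $MG$ and $G'$ satisfy the conclusion of item 1. This $M$ is said to *register* $f$ to $f'$ on $Q$.

*Proof.* By invariance of domain, the image under $\Psi$ of a ball of radius $r$ about $x$ contains the ball of radius $r/K$ about $\Psi(x)$. Hence a sufficiently fine mesh with $O(1)$ nodes has three nodes whose features span an area $\gtrsim\ell^2$. For bounded $\ell$, use spacing one and Assumption 1.

The images of two edges of such a triangle determine a rotation stably, by taking the cross product when $d=3$. This proves item 1 from the three vertices alone.

For item 2, select the three nodes that span the largest triangle under $f'$. Its true area is $\gtrsim\ell^2$. Let $M$ be the least-squares rigid fit of $f$ to $f'$ at these nodes. Comparison with $G'G^{-1}$ shows that its misfit is $O(\gamma)$, so the same argument applies. ∎

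Motions $G_c$ indexed by a mesh of spacing $h$ are called *$\delta$-coherent* if all neighbors satisfy $\|R_{G_c}-R_{G_{c'}}\|\le\delta$ and $\|G_cp_c-G_{c'}p_c\|\le\delta h$.

**Lemma 2 (rigidity).** For a $\delta$-coherent family on a regular box $Q$, there is a motion $G$ with
$$\|G_cp_c-Gp_c\|\lesssim\delta\ell(Q),\qquad\|R_{G_c}-R_G\|\lesssim\delta\log n$$
for all nodes. Consequently, a map $f$ of distortion $\delta$ on $Q$ has a *fit* $G$ such that $\|f-Gp\|\lesssim\delta\ell(Q)$ on $Q$ and all local rotations of $f$ are within $O(\delta\log n)$ of $R_G$.

*Proof.* On the image of the solid box, define $g(q)=\sum_c\phi_c(\Psi^{-1}q)G_cq$. On the image of a mesh cell with node $c$, the difference $g-G_c$ has size $O(\delta h)$ and Lipschitz constant $O(\delta)$. Thus $\operatorname{dist}(\nabla g,\mathbb{SO}(d))\lesssim\delta$ almost everywhere.

Let $o$ be the center of $Q$, put $\ell=\ell(Q)$, and fix $c$. For $0<r\le1$, the ball of radius $r\ell/(80K)$ about $\Psi(c+r(o-c))$ lies in the domain of $g$. By (1), $g$ is within $O(\delta r\ell)$ of a motion on this ball. Let $G$ be the motion for $r=1$, which does not depend on $c$.

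Let $r$ decrease geometrically from $1$ to about $h/\ell$, with a fixed ratio so close to one that consecutive balls share a ball of comparable radius. Consecutive motions then differ by $O(\delta)$ in rotation and by $O(\delta r\ell)$ at $p_c$. On the last ball, $g$ is within $O(\delta h)$ of $G_c$, so the same comparison holds with $G_c$. Summation proves both bounds.

For a map $f$, assign to each label a local motion of the view in $Q$ whose center is nearest. Neighboring labels receive views that share a unit cell. By Lemma 1, this family is $O(\delta)$-coherent with $h=1$. ∎

**Remark 3.** Apply Lemma 2 to a smallest cube of side at least $2$ containing two labels. After each completed shell, an observer of width $\xi\ge\epsilon$ then reports *every* distance between features with relative error $O(\xi)$. Order $\epsilon$ is the best possible, since the noise can hide a scaling of the undeformed grid by $1+\epsilon/4$.

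**Lemma 3 (blending).** Consider a view $V$ and the nodes $c$ of a mesh of spacing $h$ whose hat functions are not identically zero on $V$. Suppose that the maps $f_c$ have distortion $O(\delta)$ on $V$, with local rotations within $\vartheta\ll1$ of each other, and that $\|f_c-f_{c'}\|\lesssim\delta h$ on $V$. Then $\sum_c\phi_cf_c$ has distortion $O(\delta+\vartheta^2)$ on $V$.

*Proof.* Freezing the weights at one label of $V$ changes the sum by $O(h^{-1}\cdot\delta h)$. Replacing each $f_c$ by its local motion changes it by $O(\delta)$. By (2), the resulting average is within $O(\vartheta^2)$ of a motion on the features of $V$. ∎

**Lemma 4 (charts).** Fix an integer $A\ge1$, and let $n$ be large in terms of $A$. Let $Q$ be a box with sides at least $2$ and side ratios at most $4$. From the views in $Q$, one can compute a map $f_Q$ of distortion at most $C^A\epsilon$ in $O_A(|Q|n^{C/A})$ operations, where $|Q|$ is the number of labels.

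The proof is in the Appendix. The map $f_Q$ is called the *chart* of $Q$, and $G_Q$ denotes its fit. The chart of a view is its measurement.

To fix a common frame, the chart of each box $Q\ne\Lambda_2$ with $0\in Q$ is moved by registration to the chart of the largest cube $\Lambda_{2^m}\subsetneq Q$, $m\ge1$. Suppose that the charts have distortion $\delta$, that $0\in Q\cap Q'$, and that $\ell(Q)\le\ell(Q')$. Applying Lemma 1 along the intermediate dyadic cubes gives
$$\|G_Qq-G_{Q'}q\|\lesssim\delta\ell(Q'),\qquad\|R_{G_Q}-R_{G_{Q'}}\|\lesssim\delta\log n\tag{5}$$
whenever $\|q-p_0\|\lesssim\ell(Q)$.

### B. Nonlinear Observer Design

The observer places each feature through a chain of increasingly large charts and averages over the chains. Large charts are used with long delays, so the resulting target moves slowly. The output follows this target a few blocks at a time.

Select an integer block size $s$, a number $L_0\le L$, and powers of two
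$$2=\lambda_0<\lambda_1<\dots<\lambda_L,\qquad D\le\lambda_L\le D^2.$$
The levels $1\le j\le L_0$ are *live*, and the levels $j>L_0$ are *frozen*. Require
$$\lambda_j(\lambda_j+s)\le4s^{d+1}\lambda_{j-1}\quad\text{(live)},\qquad\lambda_j=2\lambda_{j-1}\quad\text{(frozen)}.\tag{6}$$
At step $k=0,\dots,N_\rho-1$ of shell $\rho$, define the *clock* $t=\rho+k/N_\rho$.

**Chains.** Let $x$ be a label that has been seen, and let $t\ge|x|-1$. Let $V_w$ be the first view containing $x$. The views indexed by $(w-m\mathbf 1)_+$, $m=0,\dots,7$, have been recorded, and consecutive ones share a unit cell. Here $\mathbf 1=(1,\dots,1)$, and the positive part is taken in each coordinate. Call the last view $Q_0$. Seven registrations carry the measurement of $x$ into its frame and give
$$z_x=G_{Q_0}p_x+O(\epsilon).$$

Define the random rounding $[r]_\lambda=\lambda\lfloor r/\lambda+U\rfloor$, with $U$ uniform on $[0,1)$. Then
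$$|[r]_\lambda-r|<\lambda,\qquad\mathbb P([r]_\lambda\ne[r']_\lambda)\le|r-r'|/\lambda.\tag{7}$$
Each level uses $d+1$ independent variables $U$, shared by all $x$ and $t$. Put $\theta_j=t$ on live levels and $\theta_j=|x|-1$ on frozen levels. Define
$$a_j=[x]_{\lambda_j},\qquad\tau_j=\max\{0,[\theta_j]_{\lambda_{j-1}}-2\lambda_{j-1}\},$$
$$Q_j=\{i\in\Lambda_{\tau_j}:|i-a_j|\le6\lambda_j\}.\tag{8}$$
For $j=1$, the maximum is taken with $2$ in place of $0$. Set $Q_j=\emptyset$ if $\tau_j=0$ or $j>L$. Let $J$ be the last index with $Q_J\ne\emptyset$.

Let $M_j$ register $f_{Q_{j-1}}$ to $f_{Q_j}$ on $Q_{j-1}\cap Q_j$. The *target* is
$$F(t,x)=\mathbb E[M_J\cdots M_1z_x].\tag{9}$$
Each $Q_j$ has at most $2^{d+1}$ possible values, so (9) is a finite deterministic sum.

**Output.** Let $\phi_c$ be the hat functions of the lattice $s\mathbb Z_{\ge0}^d$. Each node keeps a time stamp $t_c$, and the observer outputs
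$$\hat p_x=\sum_c\phi_c(x)F(t_c,x).\tag{10}$$
There is one first-in first-out queue for each live level. At each step, the stamps are updated as follows.

1. A node $c$ is *opened* when a label with $|x-c|\le s+2$ is first seen. It receives $t_c=t$ and joins every queue.
2. The first $3^d$ nodes of each queue, or all of them if there are fewer, are removed and receive $t_c=t$.
3. A node removed from queue $j$ rejoins it unless $t\ge|c|+s+2+9\lambda_j$.

If $L_0=0$, the target does not depend on $t$ and is itself the output.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that the charts have distortion at most $\delta$, where $\epsilon\le\delta\le(\log n)^{-4}$. Let the design parameters satisfy (6), with $s$ at least a sufficiently large constant. Then the observer (8)–(10) has width $O(L\delta)$ and budget $L_0(6s)^d$.

*Proof.* A new stamp changes at most $(2s)^d$ estimates, which proves the budget. The width is established in four steps.

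*Step 1: geometry of a chain.* By (7),
$$\tau_j>\theta_j-3\lambda_{j-1},\qquad|x|\le\tau_j+4\lambda_{j-1}.\tag{11}$$
A positive $\tau_j$ is at least $\lambda_{j-1}$. Apart from the initial value $\tau_1=2$, it is also less than $\theta_j-\lambda_{j-1}\le t-2$. Hence all charts use recorded views only.

A nonempty $Q_j$, $j\ge1$, has sides between $\min\{\tau_j,3\lambda_j\}$ and $\min\{\tau_j,12\lambda_j\}$. It lies within $7\lambda_j$ of $x$ and has a label within $4\lambda_{j-1}$ of $x$. The view $Q_0$ lies in $\Lambda_{\max\{|x|-7,2\}}$ and within $9$ of $x$, so $Q_0\subset Q_1$.

If $j\ge1$ and $\tau_{j+1}>0$, then $\theta_j\ge\theta_{j+1}>2\lambda_j$, and thus $\tau_j>\lambda_j/2$. By (11), $\Lambda_{\min\{\tau_j,\tau_{j+1}\}}$ contains a cube of side $\lambda_j/2$ that lies within $4.5\lambda_j$ of $x$. This cube belongs to $Q_j\cap Q_{j+1}$. Therefore the chain has no gaps, and $Q_{j-1}\cap Q_j$ is regular with size $\asymp\lambda_{j-1}$ for $1\le j\le J$.

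Finally, $|x|\le4\lambda_J$, by (11) if $J<L$ and by $\lambda_L\ge D$ otherwise. Thus $0\in Q_J$ and $|x|\lesssim\ell(Q_J)$.

*Step 2: comparison of two chains.* Define $H_j=M_j\cdots M_1G_{Q_0}$ and $H=H_J$, so that $F(t,x)=\mathbb E[Hp_x]+O(\epsilon)$. Let $x,x'$ belong to one view, and let $q$ be a feature of that view. Primes refer to a chain for $(t',x')$. The claim is that, for $0\le j\le L$,
$$Q_l=Q_l'\ \text{ for all }l>j\quad\Longrightarrow\quad\|Hq-H'q\|\lesssim\delta\lambda_j.\tag{12}$$

For $1\le l\le J$, the box $W_l=\{i\in Q_l:|i-x|\le9\lambda_{l-1}\}$ is regular and contains $Q_{l-1}\cap Q_l$. Let $\Gamma_l$ be the fit of the restriction of $f_{Q_l}$ to $W_l$. Lemmas 1 and 2 give
$$\|M_lG_{Q_{l-1}}q-\Gamma_lq\|\lesssim\delta\lambda_{l-1},\qquad\|\Gamma_lq-G_{Q_l}q\|\lesssim\delta\lambda_l.$$
The $M_l$ are isometries, so these errors add. Since the scales grow at least geometrically,
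$$\|H_lq-G_{Q_l}q\|\lesssim\delta\lambda_l,\qquad\|H_lq-\Gamma_lq\|\lesssim\delta\lambda_{l-1}.\tag{13}$$

Suppose that $Q_{j+1}=Q'_{j+1}\ne\emptyset$. Then $W_{j+1}$ also contains $Q'_j\cap Q_{j+1}$. Hence both $H_{j+1}q$ and $H'_{j+1}q$ are within $O(\delta\lambda_j)$ of $\Gamma_{j+1}q$. All later registrations coincide, which gives (12). If instead both boxes are empty, then $J,J'\le j$, and (12) follows from (5) and (13).

The rotations are controlled in the same way. Those of $M_lG_{Q_{l-1}}$ and $\Gamma_l$ differ by $O(\delta)$. Those of $\Gamma_l$ and $G_{Q_l}$ differ by $O(\delta\log n)$, since both are that close to a local rotation in $W_l$. Together with (5), this places every $R_H$ within $\vartheta=O(\delta\log^2n)$ of the rotation of $G_{\Lambda_2}$. Note that $\vartheta^2\lesssim\delta$.

*Step 3: the target.* For $t=t'$, (6) and (7) give $\mathbb P(Q_j\ne Q'_j)\lesssim1/\lambda_j$ on every level. Apply (12) at the highest level where the chains differ, or with $j=0$ if there is none. For fixed $x$ and every $x'$ in the view, one obtains
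$$F(t,x')=\mathbb E[Hp_{x'}]+O(L\delta).$$
By (2), $F(t,\cdot)$ has distortion $O(L\delta)$ on every view where it is defined. All its local rotations, for all $t$, can be taken within $O(\vartheta)$ of one rotation.

Now let $x=x'$ and $t'<t$. Frozen boxes do not depend on the clock. By (11), a live box $Q_j$ stops depending on it once it reaches $|x|+9\lambda_j$. Thus (7) and (12) give
$$\|F(t,x)-F(t',x)\|\lesssim\delta\sum_{j\le L_0}\frac{\lambda_j}{\lambda_{j-1}}\operatorname{length}\big([t',t]\cap[0,|x|+9\lambda_j]\big).\tag{14}$$

*Step 4: the output.* Step 3 settles the case $L_0=0$, so let $L_0\ge1$. The claim is that, after each step, every node in queue $j$ satisfies
$$t-t_c\le\Delta_j:=C(\lambda_j+s)/s^d.\tag{15}$$
While $t\le s$, at most $3^d$ nodes are open, and all are served at each step.

Consider a node that joins at a clock $t\ge s-1$. Assume inductively that all earlier entries wait at most $\lambda_j+s$ clock units. By the opening and leaving rules, all nodes in the queue satisfy $\big||c|-t\big|\lesssim\lambda_j+s$. Their number is $O((\lambda_j+s)t^{d-1}/s^d)$, and each subsequent step advances the clock by $O(t^{1-d})$. The new entry therefore waits at most $\Delta_j$. For large $s$, this is at most $\lambda_j+s$, which closes the induction.

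By (6), $\lambda_1\lesssim s^{(d+1)/2}$, so $\Delta_1\le1$ for large $s$. Let $x$ be a seen label with $|x-c|\le s+2$. For each live $j$, either (15) holds, or $c$ has left queue $j$ and $t_c\ge|x|+9\lambda_j$. The case $j=1$ gives $t_c\ge|x|-1$, so $F(t_c,x)$ is defined. Moreover, (14) and (6) give
$$\|F(t,x)-F(t_c,x)\|\lesssim\delta\sum_{j\le L_0}\frac{\lambda_j}{\lambda_{j-1}}\Delta_j\lesssim L_0\delta s.$$
By Step 3 and Lemma 3, the output (10) has distortion $O(L\delta)$ on every recorded view. ∎

**Corollary 1.** Under Assumptions 1 and 2:

1. $\xi^*(n,0)\lesssim\epsilon\log n$.
2. For every $\eta\ge0$, with the convention $1/0=\infty$,
$$\xi^*(n,n^{1/(d+1)+\eta})\lesssim\epsilon\log(2+\min\{1/\eta,\log n\}).$$
3. For each fixed $\eta>0$ and $n$ large in terms of $\eta$, there is an observer of width $O_\eta(\epsilon)$ that performs $O_\eta(n^{1/(d+1)+\eta})$ operations in every step.

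*Proof.* Take $A=1$ in Lemma 4. For item 1, freeze all levels.

For item 2, one may assume $\eta\le1/12$. Let $s$ be the largest power of two with $3(6s)^d\log\log n\le n^{1/(d+1)+\eta}$. Write $s^{d+1}=2^\kappa$ and $k=\lceil\log_2D\rceil$. Then
$$2^\kappa\gtrsim D^{1+(d+1)\eta}(\log\log n)^{-3/2}.$$
Choose the live scales $\lambda_j=2^{k_j}$ by
$$k_0=1,\qquad k_j=\min\{k,\lceil(k_{j-1}+\kappa)/2\rceil\},$$
until $k_j=\min\{k,\kappa\}$. Then add $(k-\kappa)_+$ frozen levels. Since $\lambda_j^2\le2s^{d+1}\lambda_{j-1}$ on live levels, (6) holds. The gap $\kappa-k_j$ is at least halved until the recursion stops, so
$$L_0\le1+\log_2\frac{\kappa}{1+(\kappa-k)_+}\le3\log\log n.$$
Hence the budget is respected, and $L\lesssim\log\log n$. If $\eta\ge(\log n)^{-1/2}$, then $\kappa-k\gtrsim\eta\kappa$, and $L=L_0\lesssim\log(1/\eta)$. Theorem 1 gives item 2 in both ranges.

Item 3 is proved in the Appendix. ∎

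## V. Limits of Guaranteed Performance

### A. The Correction Threshold

**Theorem 2.** Suppose that Assumptions 1 and 2 hold.

1. Uniformly in $\eta\ge0$,
$$\xi^*(n,n^{1/(d+1)+\eta})\asymp\epsilon\log\big(2+\min\{1/\eta,\log n\}\big).$$
2. For fixed $0<\eta\le1/(d+1)$, $n$ large in terms of $\eta$, and $0\le b\le n^{1/(d+1)-\eta}$,
$$\eta\,\epsilon\frac{\log n}{\log\log n}\lesssim\xi^*(n,b)\lesssim\epsilon\log n.$$

The lower bounds hold even if the observer is given the exact attitude.

*Proof.* The upper bounds are in Corollary 1. Consider an observer with width $\xi$ and budget $b$. The noise can lengthen a distance by $2\epsilon$ in one view and shorten it by $2\epsilon$ in another. Hence $\xi\ge\epsilon$, which settles item 1 for $\eta\ge1/24$. In all remaining cases, $b\le\sqrt n$.

Let $\ell\in(D/4,D/2]$ and $\beta\in[\log^3n,2\log^3n)$ be powers of two. Put $B=(b+1)^{1+1/d}$. Suppose that powers of two $\ell=\mu_0>\dots>\mu_N\ge\beta$ satisfy
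$$\mu_{m+1}\le\frac{\mu_m}{\beta},\qquad\mu_{m+1}\le\frac{\mu_m^2}{\beta^22^NB}.\tag{16}$$
Steps 1–4 show that $\xi\gtrsim N\epsilon$, and Step 5 selects the scales. Since $N\le\log n$, one may assume $\xi\le\epsilon\log n$. Put $\vartheta=\epsilon\log^2n$. Both $\vartheta/\beta$ and $\vartheta^2$ are at most $\epsilon/\log n$.

*Step 1: hidden deformations.* Let $\rho_0=\lceil D/2\rceil$ and $\rho_m=\rho_{m-1}+2\mu_m$, so that $\rho_N\le D$. With $\chi(r)=\min\{1,\max\{0,r\}\}$ and signs $\sigma_m=\pm1$, define
$$u_m(x)=\frac{\epsilon\mu_m}{8\pi}\sin\Big(\frac{2\pi x_1}{\mu_m}\Big)\chi\Big(\frac{|x|-\rho_{m-1}}{\mu_m}\Big),\qquad\Psi_m(x)=x-\sum_{l=1}^m\sigma_lu_l(x)\mathbf e_1.$$
Each $u_m$ is $(\epsilon/2)$-Lipschitz in the maximum norm and vanishes on $\Lambda_{\rho_{m-1}}$. The true environment is $\Psi_N$, which satisfies Assumption 1 because $N\epsilon$ is small. The true pose has identity attitude and position $\Psi_N(w)$.

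During shells $\rho_{m-1}+1,\dots,\rho_m$, supply the exact feature and odometry data of $\Psi_{m-1}$. At all other times, supply the true data. Since $\Psi_N=\Psi_m$ on $\Lambda_{\rho_m}$, the noise is at most $\epsilon$. Let $\hat p^m$ be the output at the end of shell $\rho_m$. It depends only on $\sigma_1,\dots,\sigma_{m-1}$.

*Step 2: the movement allowed in one step.* Apply Lemma 2 to any output on a completed cube $\Lambda_{\rho_m}$. For any one of its local rotations $R$,
$$\partial_k\hat p=R\mathbf e_k+O(\vartheta),\qquad k=1,\dots,d,\tag{17}$$
throughout the cube.

Consider a step after shell $\rho_m$. Within distance $O((b+1)^{1/d})$ of any label of $\Lambda_{\rho_m}$, this cube contains $b+1$ disjoint views. One of them is unchanged by the step. Its local rotation serves in (17) for both the old and the new output. Summing (17) along a lattice path from that view shows that the estimate moves by $O(\vartheta(b+1)^{1/d})$. At most $b$ estimates move, so
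$$\sum_{i\in\Lambda_{\rho_m}}\|\hat p_i^{\rm new}-\hat p_i^{\rm old}\|\lesssim\vartheta B.\tag{18}$$

*Step 3: stretch persists.* Put $\sigma_0=-1$, and define the Riesz products
$$\Pi_m(r)=\prod_{l=0}^m\big(1+\sigma_l\cos(2\pi r/\mu_l)\big),\qquad0\le r\le\ell.$$
They are nonnegative and vanish at both ends. The frequencies $\ell/\mu_l$ grow by factors of at least $\beta$ and are at most $\ell/\beta$. Expanding shows that every product of distinct factors has mean one, both on $[0,\ell]$ and on $\{0,\dots,\ell-1\}$. Likewise, $\Pi_m(r)\cos(2\pi r/\mu_m)$ has mean $\sigma_m/2$. The product rule gives
$$\sup|\Pi_m'|\lesssim\frac{2^m}{\mu_m},\qquad\frac1\ell\int_0^\ell|\Pi_m'|\lesssim\frac1{\mu_m}.\tag{19}$$

Define thin slabs at the frontier, and weighted averages over them, by
$$Z_m=\{0,\dots,\ell-1\}^{d-1}\times\{\rho_m-\mu_m/\beta+1,\dots,\rho_m\},$$
$$\langle g\rangle_{l,m}=\frac1{|Z_m|}\sum_{i\in Z_m}\Pi_l(i_1)g(i).$$
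Fix $1\le m<N$. There are $O(\mu_{m+1}D^{d-1})$ steps between $\hat p^m$ and $\hat p^{m+1}$. Summation by parts in $i_1$, followed by (18), (19) and (16), gives
$$\big\|\langle\partial_1\hat p^{m+1}-\partial_1\hat p^m\rangle_{m,m}\big\|\lesssim\frac{2^m}{\mu_m|Z_m|}\,\mu_{m+1}D^{d-1}\vartheta B\lesssim\frac\vartheta\beta.\tag{20}$$

Next consider the $\Pi_m$-weighted average of $\partial_1\hat p^{m+1}$ on a single layer $i_d=\text{const}$. Passing to the next layer changes it by the average of $\partial_1(\partial_d\hat p^{m+1}-R\mathbf e_d)$. By summation by parts, (17) and (19), this change is $O(\vartheta/\mu_m)$. The layers of $Z_m$ and $Z_{m+1}$ are at most $3\mu_m/\beta$ apart. Therefore
$$\big\|\langle\partial_1\hat p^{m+1}\rangle_{m,m+1}-\langle\partial_1\hat p^{m+1}\rangle_{m,m}\big\|\lesssim\vartheta/\beta.\tag{21}$$

By (17), $\|\partial_1\hat p\|=(R\mathbf e_1)^\top\partial_1\hat p+O(\vartheta^2)$, and the same holds for any average of these vectors. So the norm of an average and the average of the norms differ by $O(\vartheta^2)$. From (20) and (21),
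$$\langle\|\partial_1\hat p^{m+1}\|\rangle_{m,m+1}=\langle\|\partial_1\hat p^m\|\rangle_{m,m}+O(\epsilon/\log n).\tag{22}$$

*Step 4: stretch accumulates.* Define
$$\Phi_m=\big\langle\|\partial_1\hat p^m\|-\|\partial_1\Psi_m\|\big\rangle_{m,m}.$$
The width bound gives $|\Phi_m|\le2(\xi+\epsilon)\le4\xi$.

Take $\sigma_1=1$, and suppose that $\sigma_1,\dots,\sigma_m$ are fixed. They determine $g=\|\partial_1\hat p^{m+1}\|-\|\partial_1\Psi_m\|$. On $Z_m\cup Z_{m+1}$, the vector $\partial_1\Psi_m$ depends only on $i_1$. Thus (22) gives $\langle g\rangle_{m,m+1}=\Phi_m+O(\epsilon/\log n)$.

The weight $\Pi_m$ is the mean of the two possible weights $\Pi_{m+1}$. Choose $\sigma_{m+1}$ so that $\langle g\rangle_{m+1,m+1}\ge\langle g\rangle_{m,m+1}$. On $Z_{m+1}$,
$$\|\partial_1\Psi_m\|-\|\partial_1\Psi_{m+1}\|=\sigma_{m+1}\frac\epsilon4\cos\frac{2\pi i_1}{\mu_{m+1}}+O(\epsilon/\beta).$$
Its $\Pi_{m+1}$-weighted average is $\epsilon/8+O(\epsilon/\beta)$. Hence $\Phi_{m+1}\ge\Phi_m+\epsilon/16$, and $(N-1)\epsilon/16\le8\xi$. Together with $\xi\ge\epsilon$, this proves $\xi\gtrsim N\epsilon$.

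*Step 5: the scales.* In item 2, $B\lesssim D^{1-3\eta}$. Take
$$\mu_m=\ell\beta^{-m},\qquad N=\lfloor\eta\log D/\log\beta\rfloor.$$
Then $\mu_m\ge D^{1-\eta}/4$ and $2^N\le D^\eta$. Thus $\mu_m\ge\beta2^NB$ for large $n$, which gives (16) and item 2.

In item 1, first let $(\log n)^{-1/2}\le\eta\le1/24$. Let $\zeta\in[D^{5\eta},2D^{5\eta})$ be a power of two, and take
$$\mu_m=\ell\zeta^{1-2^m},\qquad N=\lfloor\log_2(1/(12\eta))\rfloor.$$
Here $B\lesssim D^{1+4\eta}$, and $D^\eta$ exceeds every fixed power of $\log n$. Therefore $\beta\le\zeta\le D^{6\eta}$ and $\beta^22^NB\le\ell\zeta$. Since $\mu_{m+1}=\mu_m^2/(\ell\zeta)$, (16) holds. Also $\mu_N\ge\ell D^{-1/2}\ge\beta$. It follows that $\xi\gtrsim\epsilon\log(1/\eta)$.

For $0\le\eta<(\log n)^{-1/2}$, monotonicity in the budget gives $\xi\gtrsim\epsilon\log\log n$. ∎

### B. Differentiable Estimators

A large budget is not sufficient on its own. Call the noise-free data *nominal* when $\Psi$ is the identity and $T_w$ is the translation by $w$.

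**Theorem 3.** Consider a survey as in Section III and an estimator of the final map that may use all the data. Suppose that it does not depend on $\epsilon$ and is differentiable at the nominal data. If its final map has width at most $S\epsilon$ for all sufficiently small $\epsilon$, then $S\gtrsim\log n$.

This includes least squares with fixed positive weights and an anchored first pose, whose noise-free minimizer is unique and nondegenerate.

*Proof.* As before, $S\ge1$. By Lemma 2, the estimator returns a rigid copy of the true map on noise-free data. Compose it with a fixed motion so that the nominal output is $\hat p_i=i$.

Let $\nu=(\nu_w)$ perturb the nominal data. The block $\nu_w$ contains the feature and translation measurements of step $w$, and its norm is the largest Euclidean norm of these vectors. Let $z$ be the derivative of the output in the direction $\nu$, and define its strain
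$$\mathsf s=(\partial_1z_1,\ \partial_2z_2,\ \partial_2z_1+\partial_1z_2).$$
Differentiating the three distances among $x$, $x+\mathbf e_1$ and $x+\mathbf e_2$ gives $\|\mathsf s(x)\|\lesssim S\max_w\|\nu_w\|$. Let $\kappa(x,w)$ be the operator norm of $\nu_w\mapsto\mathsf s(x)$. The blocks can be chosen independently, so
$$\sum_w\kappa(x,w)\lesssim S.\tag{23}$$

Let $\nu[u]$ be the change of the exact data when features and vehicle positions are displaced by $u\,\mathbf e_1$. Exactness on noise-free data shows that $\nu[u]$ produces $\mathsf s_1=\partial_1u$. Let $k(x,w)$ be the value of $\mathsf s_1(x)$ produced by block $w$ alone of $\nu[i\mapsto i_1]$.

Fix a smooth cutoff $\psi$ that equals one for $|x|\le2$ and zero for $|x|\ge3$. Let $8\le\lambda\le D/32$, and call a label *interior* if it is at least $8\lambda$ from the boundary. For interior $x$, the choice $u(i)=(i_1-x_1)\psi((i-x)/\lambda)$ gives
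$$\Big|1-\sum_{w:|w-x|\le\lambda}k(x,w)\Big|\lesssim\sum_{w:\lambda<|w-x|\le4\lambda}\kappa(x,w).\tag{24}$$

Every strain satisfies $\partial_2^2\mathsf s_1+\partial_1^2\mathsf s_2-\partial_1\partial_2\mathsf s_3=0$. For interior $w$, apply this to the strain defining $k(\cdot,w)$. Multiply by $\frac12(x_2-w_2)^2\psi((x-w)/\lambda)$ and sum by parts. The three resulting second differences are bounded, and they equal $1,0,0$ for $|x-w|\le\lambda$. Thus
$$\Big|\sum_{x:|x-w|\le\lambda}k(x,w)\Big|\lesssim\sum_{x:\lambda<|x-w|\le4\lambda}\kappa(x,w).\tag{25}$$

Sum (24) over interior $x$ and (25) over interior $w$. The two double sums of $k$ differ only in terms with $x$ within $9\lambda$ of the boundary. By (23),
$$D^d\lesssim\sum_x\sum_{w:\lambda<|w-x|\le4\lambda}\kappa(x,w)+S\lambda D^{d-1}.$$
Finally, sum over $\lambda=8\cdot4^m\le D/32$. The annuli are disjoint, so (23) gives $D^d\log D\lesssim SD^d$. ∎

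## VI. Conclusion

For expanding surveys under Assumptions 1 and 2, a funnel within a fixed factor of the noise bound is feasible exactly when the number of corrections per step exceeds $n^{1/(d+1)}$ by a fixed power of $n$. A nonlinear observer achieves it with sublinear work per step, while least squares does not achieve it in the small-noise limit even with unlimited corrections. Below the threshold, a factor $\log\log n$ remains between the bounds. The constants have not been optimized. Other survey patterns, including those chosen adaptively by the observer, are not covered.

## Appendix: Computation of the Charts and the Observer

Operations are counted in real arithmetic. Table lookups, and decompositions and exponentials of $d\times d$ matrices, have unit cost.

*Proof of Lemma 4.* If $\ell=\ell(Q)\le6$, register the $O(1)$ views to one another along a spanning tree of adjacent views. This gives distortion $O(\epsilon)$.

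Otherwise, put $\beta=\lceil D^{1/A}\rceil$ and take a mesh of spacing $h=\lceil\ell/(12\beta)\rceil$. It has $O(\beta^d)$ nodes. Recursively compute charts $f_c$ on
$$Q_c=\{i\in Q:|i-c|\le3h\}.$$
These boxes have side ratios at most $4$ and size at most $\max\{6,\ell/\beta\}$, so the recursion has depth at most $A$. Suppose that their charts have distortion $\delta\le C^A\epsilon$ and fits $G_c$. It suffices to merge them into a chart of distortion $O(\delta)$.

For each pair of neighbors, select the triangle of Lemma 1 in $Q_c\cap Q_{c'}$. A *placement* is a family of motions $M_c$. Its *mismatch* is the largest value of $\|M_cf_c(i)-M_{c'}f_{c'}(i)\|$ at the selected vertices. By Lemma 2, for any motion $G$, the placement $GG_c^{-1}$ has mismatch at most a known number $\gamma=C\delta h$.

A placement with mismatch at most $3\gamma$ is built on the first $m$ nodes in each direction, for $m=3,4,\dots$, stopping in each direction when its nodes run out. These submeshes span regular boxes. Initially, and after each enlargement, place the new charts by chains of $O(1)$ registrations between neighbors. By Lemma 1, the family $M_cG_c$ is $O(\delta)$-coherent. Let $G$ be the motion given by Lemma 2, and put $z_c=M_cf_c(c)$.

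The placement $GG_c^{-1}$ is then obtained from $M_c$ by a rotation of size $O(\delta\log n)$ about $z_c$ and a translation of size $O(\delta\ell)$. Consider the linearized corrections
$$z\mapsto z+\Omega_c(z-z_c)+v_c,$$
$$\Omega_c^\top=-\Omega_c,\qquad\|\Omega_c\|\le C\delta\log n,\qquad\|v_c\|\le C\delta\ell.$$
Requiring mismatch at most $2\gamma$ after these corrections is a convex feasibility problem. Replacing $\mathbf I+\Omega_c$ by $\exp\Omega_c$, or conversely, changes a mismatch by $O(\delta^2h\log^2n)\le\gamma/2$. Thus the problem is feasible with slack, and every solution yields a rigid placement with mismatch at most $3\gamma$. The mismatch therefore does not grow with $m$.

After scaling $\Omega_c$ by $\delta$ and $v_c$ by $\delta h$, the feasible set contains a ball of constant radius and has diameter polynomial in $\beta$ and $\log n$. The ellipsoid method finds a solution in a number of operations polynomial in $\beta$ and $\log n$.

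Once all nodes are placed, set $f_Q=\sum_c\phi_cM_cf_c$. On any view, the contributing maps differ by $O(\delta h)$, and their local rotations differ by $O(\delta\log n)$. Lemma 3 gives distortion $O(\delta)$. Each label belongs to $O(1)$ boxes $Q_c$, so the total work is $O_A(|Q|n^{C/A})$. ∎

*Proof of Corollary 1, item 3.* Assume $\eta\le1/12$. Fix an integer $A\ge C/\eta$ with $C$ large, and let $\beta\in[D^{1/A},2D^{1/A})$ be a power of two. Take
$$L=L_0=A,\qquad\lambda_j=2\beta^j,\qquad s=\lceil D^{1/(d+1)+\eta}\rceil.$$
For large $n$, (6) holds, and Theorem 1 gives width $O(AC^A\epsilon)$. With the charts stored, one evaluation of (9) costs $O_A(1)$. Updating the queues and the output therefore costs $O_A(s^d)$ per step.

It remains to compute the charts in time. Fix a level $j$ and a positive multiple $\tau$ of $\lambda_{j-1}$. Consider the boxes (8) with $\tau_j=\tau$ and $|a_j|\le\tau+3\lambda_j$, which include all those that can occur. The ones that differ from their counterparts for $\tau-\lambda_{j-1}$ lie within $13\lambda_j$ of the outer shell of $\Lambda_\tau$. They have bounded overlap, so their total size is $O(\lambda_j\tau^{d-1})$. The dyadic cubes used to fix the frame add only a constant factor.

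Apart from the first view, none of these charts is needed before clock $\tau+\lambda_{j-1}$. Their data are complete at clock $\tau+1$. The computation can thus be spread over $\gtrsim\lambda_{j-1}\tau^{d-1}$ steps. By Lemma 4, it costs $O_A(\beta n^{C/A})=O_\eta(n^\eta)$ per step and level. The total is $O_\eta(n^{1/(d+1)+\eta})$ in every step. ∎
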